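# Robust Independent Component Analysis in Total Variation via Active Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns an affine image of a product distribution from a sample in which an $\eta$ fraction of the points has been replaced by an adversary. The sources are unknown, possibly different, log-concave distributions whose fourth cumulants are bounded away from zero. The output has squared Hellinger error $O(\eta)$, which is optimal, and hence total variation error $O(\sqrt\eta)$, in every dimension. To our knowledge, an efficient algorithm with dimension-independent error for non-Gaussian sources was previously known only when every source is uniform on an interval.

The algorithm is built from the active statistical queries that Balcan and Feldman introduced for noise-tolerant active learning. We show that such queries can be answered for all sources at once, with filter tolerances whose *sum* is small, and that the answers suffice to improve each source without knowing its density or its current error.

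## 1 Introduction

In independent component analysis (ICA) one observes samples of $X=AZ+a$, where the coordinates of $Z\in\mathbb R^d$ are independent and $A$, $a$ and the laws of the $Z_i$ are unknown [Com94]. On clean data, fourth moments recover the model in polynomial time [FJK96]. Real data contain outliers, and a central goal of robust statistics is to tolerate them efficiently, with an error that does not grow with the dimension [DKK+16, LRV16].

For ICA this goal has been only partly met. Robust moment estimation recovers each column of $A$ to relative error $\eta^{\Omega(1)}$ [KS17]. These $d$ errors accumulate, so the learned distribution can be almost disjoint from the true one. Jia, Kothari and Vempala [JKV23] identified this obstacle and overcame it when $Z$ is uniform on the cube. Their algorithm relies on the known flat density and sharp facets of the cube. This leaves open whether ICA with general, unknown sources can be learned robustly and efficiently with any dimension-independent error in total variation.

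### 1.1 Our Results

We answer this question for log-concave sources. Call $P$ a *$\kappa$-ICA distribution* if it is the law of $AZ+a$, where the $Z_i$ are independent and log-concave, with mean $0$, variance $1$ and $|\mathbf E Z_i^4-3|\ge\kappa$. We assume a known $R\ge2$ such that $|a|\le R$ and the singular values of $A$ lie in $[1/R,R]$.

A sample is *$\eta$-corrupted* if an adversary inspects $n$ independent draws and replaces at most $\eta n$ of them. We write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $d_{TV}\le H$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ and an algorithm with the following guarantee. Given $\kappa\in(0,1]$, $0<\eta\le c\kappa^2$, $R$, and an $\eta$-corrupted sample of size $n=\mathrm{poly}(d,1/\eta,\log R)$ from a $\kappa$-ICA distribution $P$, it runs in time $\mathrm{poly}(n)$. With probability at least $0.9$ it outputs an affine image $\hat P$ of a product of histograms with*
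$$H^2(P,\hat P)\le C\eta/\kappa^2 .$$

The dependence on $\eta$ is optimal. The uniform laws on $[0,1]^d$ and on its translate by $(\eta/2)e_1$ have $H^2=\eta$, and with high probability the adversary can turn a sample of one into a sample of the other.

The algorithm also recovers the sources, with an accuracy that adapts to their shape. Let $h_i(s)=H^2(Z_i,Z_i+s)$, and let $\delta_i$ be the error in row $i$ of the unmixing matrix. Theorem 3.1 gives $\sum_i h_i(\delta_i)=O(\eta/\kappa^2)$. For smooth sources this bounds $\sum_i\delta_i^2$. For sources whose densities jump, such as uniform or exponential ones, it bounds $\sum_i\delta_i$.

**Approach.** An *active statistical query* [BF13] asks for an expectation conditioned on a filter. The answer must be accurate only if the mass of the filter exceeds a *filter tolerance*. Balcan and Feldman showed that coarse answers on bands, whose mass shrinks with the current error, are enough to reduce the error of a halfspace geometrically. Their algorithm for log-concave distributions combines bands of all dyadic scales.

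We treat each row of the unmixing matrix in this way, using bands between the dyadic quantiles of the recovered source. There are no labels to save. The scarce resource is instead the filter tolerance, because a row with filter tolerance $\tau_i$ can be improved until $h_i(\delta_i)\approx\tau_i$. Answering the queries row by row gives $\tau_i\approx\eta$ and total error $d\eta$.

Our main step is a joint simulation. When the total error is at most $B$, it achieves $\sum_i\tau_i=O(\sqrt{\eta(B+B^2)})$ for constant $\kappa$. This holds even for $B\gg1$, when the recovered sources are far from independent. The total error therefore contracts until it is $O(\eta)$.

### 1.2 Additional Related Work

The closest work is [JKV23], which obtains total variation error $O(\eta)$ for the cube. It updates each facet by a robust mean of the points beyond it, and it tests intersections of bands so that one outlier cannot be used against many facets. We take from it the plan of refining a moment-based estimate while sharing the corruption budget among rows. Outlier removal inside a band appears earlier in [ABL14].

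Our update is a discretized form of the score equations of semiparametric ICA [AC97, CB06]. ICA with log-concave sources was studied in [SY12]. These works give asymptotic results for clean data.

We use the outlier filtering method of [DKK+16, DKK+17, SCV18]. Gaussians and binary product distributions were learned robustly in [DKK+16], and our last step extends that approach to product distributions on larger alphabets.

**Organization.** Section 2 defines the queries and simulates them on corrupted samples. Section 3 uses them to learn the unmixing matrix, and Section 4 learns the distribution. The moment-based initialization is in Appendix A.

## 2 Active Statistical Queries for ICA

### 2.1 Preliminaries

The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a vector or matrix, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|W\|_r=(\mathbf E|W|^r)^{1/r}$. We count real arithmetic operations. For vector-valued $g$, the Cauchy–Schwarz and triangle inequalities give
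$$|\mathbf E_Pg-\mathbf E_Qg|\le H(P,Q)\big(\|g\|_{L_2(P)}+\|g\|_{L_2(Q)}\big),\qquad \|g\|_{L_2(P)}\le\|g\|_{L_2(Q)}+H(P,Q)\sup|g|. \tag{1}$$
If $P$ and $Q$ both dominate a measure of mass $1-\gamma\ge1/2$, comparing each of them with that measure gives
$$|\mathbf E_Pg-\mathbf E_Qg|\lesssim\sqrt\gamma\,(\mathrm{sd}_P\,g+\mathrm{sd}_Q\,g), \tag{2}$$
where $\mathrm{sd}\,g=\|g-\mathbf Eg\|_2$. We also use Hardy's inequality in the form
$$\sum_l2^{-l}\Big(\sum_{k\le l}x_k\Big)^2\lesssim\sum_k2^{-k}x_k^2. \tag{3}$$

Linear functions of $Z$ are log-concave. The following facts are standard.

**Lemma 2.1** ([Pré73, Bob99, LV07]). *Let $U$ have log-concave density $f$, distribution function $F$ and variance $\asymp1$.*

1. *$U-\mathbf EU$ has exponential tails, $f\lesssim1$, and $f\gtrsim1$ on an interval of length $\gtrsim1$ centered at $\mathbf EU$.*
2. *$\mathrm{Var}\,g(U)\lesssim\mathbf E\,g'(U)^2$ for locally Lipschitz $g$.*
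3. *$F$ and $1-F$ are log-concave. Thus $f/F$ is nonincreasing, $f/(1-F)$ is nondecreasing, and $|f'|/f\le f/\min(F,1-F)$ almost everywhere inside the support.*

**Lemma 2.2.** *For such $U$, the function $h(s)=H^2(U,U+s)$ is even and is nondecreasing for $s\ge0$. Moreover:*

1. *$\sqrt h$ is subadditive, so $h(Ls)\le(1+L)^2h(s)$ for $L\ge0$.*
2. *$h(Ls)\ge\min(1,Lh(s)/2)$ for $L\ge1$. If $h(s)\le1$ and $0<c<1$, then $h((1-c)s)\le(1-c/2)h(s)$.*
3. *$s^2\lesssim h(s)\lesssim s$ for $0\le s\le1$.*

*Proof.* Write $h=2(1-e^{-\beta})$, where $\beta(s)=-\log\int\sqrt{f(y)f(y-s)}\,dy$. The function $\beta$ is even and vanishes at $0$. It is convex by Prékopa's theorem. This gives monotonicity and part 2. Part 1 is the triangle inequality for $H$. In part 3, the lower bound is (1) with $g(y)=y-\mathbf EU$. The upper bound follows from $\int|f(y)-f(y-s)|\,dy\le2s\max f$. ∎

Our starting point is proved in Appendix A. Throughout, $\xi=C\eta/\kappa^2\ge\eta$ is smaller than a sufficiently small constant.

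**Theorem 2.3.** *In polynomial time and with probability at least $0.97$, one can find affine coordinates in which, after permuting the sources and changing their signs,*
$$X=(\mathrm{Id}+\Gamma)Z+a,\qquad|\Gamma|^2+|a|^2\le\xi .$$

We work in these coordinates until Section 4. They do not yet control total variation: moving every facet of a cube by $\sqrt{\xi/d}$ gives an almost disjoint cube when $d$ is large.

Our hypothesis for source $i$ is $Y_i=X_i+z_i\cdot X_{-i}$, where $|z_i|\le2\sqrt\xi$. Row $i$ of $(\mathrm{Id}+\Gamma)^{-1}$, divided by its diagonal entry, gives a point $z_i^*$ in this ball for which $Y_i$ depends on $Z_i$ alone. Put
$$u_i=z_i-z_i^*,\qquad\delta_i=|u_i|.$$
Write $X_{-i}=V_i+g_iZ_i+a_{-i}$, where $V_i$ is linear in $Z_{-i}$. The covariance of $V_i$ is close to $\mathrm{Id}$, and $\sum_i|g_i|^2\le\xi$. Then
$$Y_i=U_i+T_i,\qquad T_i=u_i\cdot V_i,$$
where $U_i$ is an affine function of $Z_i$ with slope in $[1/2,2]$. The variable $T_i$ is independent of $U_i$, centered and log-concave, with standard deviation $\asymp\delta_i$. Lemma 2.2 and the convexity of $H^2$ give $H^2(U_i,U_i+s)\asymp h_i(s)$ and
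$$H(U_i,U_i+s)\lesssim(1+|s|/\delta_i)\sqrt{h_i(\delta_i)},\qquad H^2(Y_i,U_i)\lesssim h_i(\delta_i). \tag{4}$$

### 2.2 Sums of filters over different sources

Each $T_i$ may depend on all the other sources, so filters on different $Y_i$ are dependent. We show that their sum still has a second moment like that of a Poisson variable.

**Lemma 2.4.** *For each $i$, let $L_{i1},L_{i2},\dots$ be finitely many half-lines, all unbounded on the same side. Let $W_{ik}$ be vector-valued Lipschitz functions of $Z_{-i}$ with $\|W_{ik}\|_4\lesssim c_{ik}$ and $|\nabla W_{ik}|\lesssim c_{ik}$, where $\sum_kc_{ik}\lesssim1$. Put $\varphi_i=\sum_kc_{ik}1_{L_{ik}}$. If $S\ge\sum_i\big(\mathbf E\varphi_i(Y_i)^2+h_i(\delta_i)\big)$, then*
$$\Big\|\sum_{i,k}\big(1_{L_{ik}}(Y_i)-\Pr[Y_i\in L_{ik}]\big)W_{ik}\Big\|_2\lesssim\sqrt S+S .$$

*Proof.* Only upper bounds on the size of $T_i$ are used, so we may replace $\delta_i=0$ by an arbitrarily small positive number. Fix $i$ and drop it from the notation. By symmetry, assume that the half-lines are unbounded below.

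Put $h=h_i(\delta)$, $v=\mathbf E\varphi(Y)^2$ and $\Phi(y)=\sum_k|W_k|1_{L_k}(y)$. Let $T'$ be an independent copy of $T$. The variable $\Lambda=1+(|T|+|T'|)/\delta$ has bounded moments of every fixed order. Let $\mathbf E_i$ denote expectation over $Z_i$ alone.

We claim that for every shift $s$ that depends only on $(Z_{-i},T')$ and satisfies $|s|\le\delta\Lambda$,
$$\mathbf E\big[\Lambda^2\Phi(U+s)^2\big]\lesssim v+h. \tag{5}$$
By (1) and (4),
$$\mathbf E_i\Phi(U+s)^2\lesssim\mathbf E_i\Phi(U)^2+h\Lambda^2\Big(\sum_k|W_k|\Big)^2 .$$
After multiplication by $\Lambda^2$, the second term has expectation $O(h)$. For the first term, independence and Hölder's inequality give
$$\mathbf E[\Lambda^2\Phi(U)^2]=\sum_{k,l}\Pr[U\in L_k\cap L_l]\;\mathbf E\big[\Lambda^2|W_k||W_l|\big]\lesssim\mathbf E\varphi(U)^2\lesssim v+h .$$
This proves (5). The same bound holds with $\varphi$ in place of $\Phi$.

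*Smoothed filters.* Let $\chi_k^+(y)$ and $\chi_k^-(y)$ be the averages of $1_{L_k}(y-s)$ over $s\in[0,\delta]$ and $s\in[-\delta,0]$. Then $\chi_k^-\le1_{L_k}\le\chi_k^+$. We first prove the lemma with either family $\chi_k$ in place of the indicators.

Put $\psi(y)=\sum_k\chi_k(y)W_k$ and $F_i=\psi(Y)$. Both $\chi_k(y)$ and $\delta|\chi_k'(y)|$ are at most $1_{L_k}(y-\delta)$, and $|\nabla T|\lesssim\delta$. Hence (5) gives
$$\mathbf E|F_i|^2+\sum_{j\ne i}\mathbf E|\partial_jF_i|^2\lesssim v+h. \tag{6}$$
The operators $D_j=\mathrm{Id}-\mathbf E_j$ are commuting orthogonal projections in $L_2$. For $i\neq j$, it follows that
$$\langle D_iF_i,D_jF_j\rangle=\langle D_iD_jF_i,D_iD_jF_j\rangle\le\tfrac12\big(\|D_jF_i\|_2^2+\|D_iF_j\|_2^2\big).$$
Lemma 2.1 gives $\|D_jF_i\|_2\lesssim\|\partial_jF_i\|_2$. Summing and using (6), we get $\|\sum_iD_iF_i\|_2^2\lesssim S$.

It remains to control $\mathbf E_iF_i$. We have
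$$\mathbf E_iF_i-\sum_k\mathbf E[\chi_k(Y)]\,W_k=\mathbf E_{T'}\big[\mathbf E_i\psi(U+T)-\mathbf E_i\psi(U+T')\big].$$
Apply (1) conditionally on $(Z_{-i},T')$, where the Hellinger distance is $O(\Lambda\sqrt h)$. Since $|\psi(y)|\le\Phi(y-\delta)$, inequality (5) bounds the $L_2$ norm by $O(\sqrt{h(v+h)})$. These bounds sum to $O(S)$ over $i$, which proves the smoothed statement.

*Removing the smoothing.* Replacing $\chi_k^+$ by $1_{L_k}$ changes the $i$th centered summand by at most
$$\sum_k(\chi_k^+-\chi_k^-)(Y)\,|W_k|+\sum_k\mathbf E\big[(\chi_k^+-\chi_k^-)(Y)\big]\,|W_k| .$$
By (1) and (5), the second term has $L_2$ norm $\lesssim\mathbf E\varphi(Y-\delta)-\mathbf E\varphi(Y+\delta)\lesssim v+h$. The first term equals the second plus a difference of two centered smoothed summands with weights $|W_k|$. After summing over $i$, the smoothed statement applies to these. ∎

**Corollary 2.5.** *For each $i$, let $L_{i1}\supset L_{i2}\supset\cdots$ be finitely many half-lines, and let $I_{ik}=L_{ik}\setminus L_{i,k+1}$. Let $b_{ik}$ be matrices with $\sum_k|b_{ik}|^2\le1$. Put $\varphi_i=\min\big(1,\sum_k|b_{ik}|1_{L_{ik}}\big)$, $v_i=\mathbf E\varphi_i(Y_i)^2$ and $S=\xi+\sum_i(v_i+h_i(\delta_i))$. Then*
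$$\Big\|\sum_{i,k}\big(1_{I_{ik}}(Y_i)-\Pr[Y_i\in I_{ik}]\big)\,b_{ik}(1,X_{-i})\Big\|_2\lesssim\sqrt S+S .$$

*Proof.* Write $(1,X_{-i})=\bar V_i+(0,g_i)Z_i$, where $\bar V_i$ depends only on $Z_{-i}$. The terms containing $g_i$ contribute at most
$$\sum_i\big(\varphi_i(Y_i)+\sqrt{v_i}\big)|g_i||Z_i|\le\sum_i\big(\varphi_i(Y_i)^2+v_i+|g_i|^2Z_i^2\big).$$
This has norm $O(\sqrt S+S)$, by Lemma 2.4 applied to the monotone step functions $\varphi_i^2$ with constant weights.

For the terms containing $\bar V_i$, let $k_i$ be the first index with $\sum_{k\le k_i}|b_{ik}|>1$, or $\infty$ if there is none. For $k<k_i$, write $1_{I_{ik}}=1_{L_{ik}}-1_{L_{i,k+1}}$ and use Lemma 2.4 with weights $\pm b_{ik}\bar V_i$. The resulting step function is at most $2\varphi_i$.

Before centering, the terms with $k\ge k_i$ are bounded by
$$1_{L_{ik_i}}(Y_i)\Big(\sum_k|b_{ik}\bar V_i|^2\Big)^{1/2}.$$
Lemma 2.4 applies to this single half-line, which has mass at most $v_i$. The centering terms for row $i$ have norm $O(v_i)$. ∎

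### 2.3 Simulating the queries on corrupted samples

Fix $K=O(\log(d/\xi))$, to be specified in Section 3. A *ladder* consists of half-lines $L_2\supset\dots\supset L_K$ that are unbounded below, together with a disjoint family of the same kind that is unbounded above. The *level* of $L_k$ is $p_k=2^{-k}$. Our filters are the bands $I_k=L_k\setminus L_{k+1}$, whose widths we denote by $r_k$. From now on, sums over $k$ include both sides of the ladder.

**Theorem 2.6.** *Suppose that $\sum_ih_i(\delta_i)\le B$ for a given $B\in[\xi,2d]$. From the corrupted sample one can compute in polynomial time, for each $i$, a ladder, numbers $\hat p_{ik}\ge0.4p_k$ and vectors $\hat m_{ik}$ with the following property. There exist $\tau_i\ge|g_i|^2+\xi/d$ with*
$$\sum_i\tau_i\lesssim\rho:=\sqrt{\xi(B+B^2)}$$
*such that, for every $i$:*

*(a) $\Pr[Y_i\in L_{ik}]\le4p_k+\tau_i$ for all $k$;*

*(b) the errors $e_{ik}=\big(\hat p_{ik}-\Pr[Y_i\in I_{ik}],\ \hat m_{ik}-\mathrm{Cov}(1_{I_{ik}}(Y_i),X_{-i})\big)$ satisfy*
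$$\sum_k\frac{|e_{ik}|^2}{p_k+\tau_i}\le\tau_i .$$

Here $\tau_i$ is the filter tolerance of row $i$. On a band of level $p_k\ge\tau_i$, the error relative to the level is $O(\sqrt{\tau_i/p_k})$. On smaller bands the answer may be useless. The learner is not told the $\tau_i$.

*Proof.* We begin with two conventions.

First, we add independent Gaussian noise of inverse polynomial size to every input point at the very start. By Lemma 2.2(3), this changes the law of the clean sample by at most $0.01$ in total variation. Almost surely, no hyperplane then contains more than $d$ input points.

Second, let $P_n$ be the clean empirical measure. By VC theory, with probability $0.99$ it agrees with $P$, to any prescribed inverse polynomial accuracy, on all monomials of degree at most two in $Z$ restricted to intersections of at most four halfspaces. Every clean expectation below combines such quantities with polynomially bounded coefficients. We may therefore exchange $P_n$ and $P$ at an additive cost of $\xi^2$, simultaneously for all hypotheses and ladders. The theorem holds on these events.

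*The procedure.* Maintain weights $\omega(x)\in[0,1]$ on the sample, initially $1$, and let $\mu$ be the normalized weighted measure. Write $\mu(I_{ik})$ for $\mu(Y_i\in I_{ik})$, and similarly for $P$ and $L_{ik}$. Choose ladders with $\mu(L_{ik})\in[0.9p_k,p_k]$, which the first convention allows.

Call a family $b$ of matrices, with any common number of rows, *feasible* if
$$\sum_k|b_{ik}|^2\le1\ \text{ for all }i,\qquad\sum_{i,k}p_k|b_{ik}|^2\le B .$$
Define
$$F_b^\mu=\sum_{i,k}\big(1_{I_{ik}}(Y_i)-\mu(I_{ik})\big)\,b_{ik}(1,X_{-i}),\qquad\lambda=\max_{b\text{ feasible}}\mathbf E_\mu|F_b^\mu|^2 .$$
This is a semidefinite program in the Gram matrix of the columns of the $b_{ik}$, and a constant-factor approximation suffices.

Put $\sigma^2=B+B^2$. If $\lambda\le C\sigma^2$, output $\hat p_{ik}=\mu(I_{ik})$ and $\hat m_{ik}=\mathrm{Cov}_\mu(1_{I_{ik}}(Y_i),X_{-i})$. Otherwise take the maximizing $b$ and multiply each $\omega(x)$ by $1-|F_b^\mu(x)|^2/\max|F_b^\mu|^2$, where the maximum is over points of positive weight. Then recompute the ladders and repeat. Each iteration sets a weight to zero, so there are at most $n$ iterations.

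We maintain the invariant that the clean points have lost no more weight than the outliers. It implies that $\mu$ and $P_n$ both dominate a measure $\nu$ of mass at least $1-2\xi$.

*Depleted tails.* On each side of each ladder, select the largest $L_{ik}$ with $P(L_{ik})>4p_k$, if one exists. Let $\alpha_i$ be the $P$-mass selected in row $i$, let $\alpha=\sum_i\alpha_i$, and let $N$ count the selected events. Then $\int N\,d\nu\le\alpha/4$, whereas $\mathbf E_PN=\alpha$. Cauchy–Schwarz and Lemma 2.4 give
$$\alpha\lesssim\sqrt\xi\,\big(\sqrt{\alpha+B}+\alpha+B\big).$$
Hence $\alpha\lesssim\rho\lesssim B$. Moreover $P(L_{ik})\le4p_k+\alpha_i$ for every $k$.

*The clean points.* For feasible $b$, inequality (3) shows that on either side of the ladder the quantity $v_i$ in Corollary 2.5 is $O(\alpha_i+\sum_kp_k|b_{ik}|^2)$. Thus $\mathbf E_P|F_b^P|^2\lesssim\sigma^2$, where $F_b^P$ is centered with $P(I_{ik})$ in place of $\mu(I_{ik})$.

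Pad each $b_{ik}$ with a zero column so that it acts on $(1,X)$. Then
$$F_b^P-F_b^\mu=\Delta\,(1,X),\qquad\Delta=\sum_{i,k}\big(\mu(I_{ik})-P(I_{ik})\big)b_{ik}.$$
Stacking all entries of each $b_{ik}$ into its first column gives another feasible family. So the matrix-valued function $\sum_{i,k}1_{I_{ik}}(Y_i)b_{ik}$ has standard deviation at most $\sqrt\lambda$ under $\mu$ and $O(\sigma)$ under $P_n$. By (2),
$$|\Delta|\lesssim\sqrt\xi\,(\sqrt\lambda+\sigma),\qquad\text{and hence}\qquad\mathbf E_{P_n}|F_b^\mu|^2\lesssim\sigma^2+\xi\lambda. \tag{7}$$
If $\lambda>C\sigma^2$, the clean points therefore contribute less than half of $\sum_x\omega(x)|F_b^\mu(x)|^2$. This preserves the invariant.

*The answers.* At termination $\lambda\lesssim\sigma^2$. By (2) and (7), both $|\Delta|$ and $|\mathbf E_\mu F_b^\mu-\mathbf E_PF_b^P|$ are $O(\rho)$. The first controls the errors in the masses, and the second controls the errors in the covariances. Thus every feasible family of row vectors satisfies $\sum_{i,k}\langle b_{ik},e_{ik}\rangle\lesssim\rho$.

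Let $t_i\ge0$ solve $\sum_k|e_{ik}|^2/(p_k+t_i)=t_i$, and put $t=\sum_it_i$. The family $b_{ik}=e_{ik}/(p_k+t_i)$ satisfies
$$\sum_k|b_{ik}|^2\le1,\qquad\sum_{i,k}p_k|b_{ik}|^2\le t,\qquad\sum_{i,k}\langle b_{ik},e_{ik}\rangle=t .$$
It becomes feasible after scaling by $\min(1,\sqrt{B/t})$. So $\min(t,\sqrt{Bt})\lesssim\rho$, and since $\rho\lesssim B$ this gives $t\lesssim\rho$. Take $\tau_i=t_i+\alpha_i+|g_i|^2+\xi/d$. ∎

## 3 Learning the unmixing matrix

If $Y_i$ depended on $Z_i$ alone, no function of it would correlate with $V_i$. Otherwise, increasing functions of $Y_i$ correlate positively with $u_i\cdot V_i$. The most sensitive functions resemble the score of the source, and for a log-concave source a good enough one can be read from the widths of the bands.

The constants $\theta,c_0,c_1,c_3,C_2$ are fixed in the analysis, with $\theta\le1/2$ a power of two. Choose the least $K$ with $p_{K-1}\le\theta\xi/d$. Fix a row. For each power of two $t\in[\xi/d,1/4]$, define
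$$J_t=\sum_{k:\,p_k\ge t}\frac{p_k}{r_k^2},\qquad s_t=\sqrt{t/J_t},\qquad\psi_t=\sum_{k:\,p_k\ge t}\pm\frac{1_{L_k}}{r_k},\qquad N_t=\sum_{l:\,p_l\ge\theta t}\psi_t(I_l)\,\hat m_l .$$
The sign is $+$ on the upper side of the ladder and $-$ on the lower side. Thus $\psi_t$ is nondecreasing, and it takes a constant value $\psi_t(I_l)$ on each band.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time. On the events of Theorems 2.3 and 2.6, its output satisfies $\sum_ih_i(\delta_i)\lesssim\xi$.*

> **Algorithm 1: Unmixing by active statistical queries**
>
> 1. Apply Theorem 2.3. Set all $z_i=0$ and $B=2d$.
> 2. While $B>C_2\xi$:
>    - Obtain ladders and answers from Theorem 2.6.
>    - For each $i$, find the largest $t$ with $|N_t|\ge c_0\sqrt{tJ_t}$. If there is one, replace $z_i$ by the projection of $z_i-c_1s_tN_t/|N_t|$ onto the ball of radius $2\sqrt\xi$.
>    - Replace $B$ by $(1-c_3)B$.
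> 3. Return $Y_1,\dots,Y_d$.

The next lemma shows that a row improves when its filter tolerance is small, and that otherwise the damage is proportional to that tolerance.

**Lemma 3.2.** *Let $\delta_i'$ be the error of row $i$ after one update. For absolute constants $c,C>0$,*
$$h_i(\delta_i')\le(1-c)\,h_i(\delta_i)+C\tau_i .$$

*Proof.* Drop the index $i$ except on $h_i$, and put $h=h_i(\delta)$. Let $f$ and $F$ be the density and distribution function of $U$. Let $t_*$ be the least power of two that is at least $C_1(h+\tau)$, where $C_1$ is a large constant.

We may assume that $t_*$ is below any prescribed constant. Otherwise, since $h\lesssim\sqrt\xi$, the tolerance $\tau$ is bounded below by a constant and the claim is trivial. Steps 1–4 concern levels $t\ge t_*$, and their implicit constants do not depend on $C_1$ or $\theta$.

*Step 1: the widths reveal the density.* Consider a lower half-line $L_k$ with endpoint $q_k$ and $p_k\ge t_*$. The upper side is symmetric. By Theorem 2.6, $L_k$ has mass $O(p_k)$ under $Y$, while $I_k$ and $I_{k+1}$ have mass $\gtrsim p_k$. Since $H^2(Y,U)\lesssim p_k/C_1$, the same holds under $U$. Therefore
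$$F(q_k)\asymp F(q_{k+1})\asymp F(q_k)-F(q_{k+1})\asymp p_k .$$
Also $1-F(q_k)\gtrsim1$, because the first upper band lies above $q_k$.

By Lemma 2.1(3), $f(y)\lesssim f(q_k)$ for $y\le q_k$. So $f/F\asymp\ell_k:=f(q_k)/F(q_k)$ throughout $I_k$. The integral of $f/F$ over $I_k$ is $\log(F(q_k)/F(q_{k+1}))\asymp1$. Hence
$$\ell_k\asymp1/r_k,\qquad f(q_k)\asymp p_k/r_k .$$
Log-concavity gives $F(q_k+s)\le F(q_k)e^{\ell_ks}$ for all real $s$. Consequently
$$\sqrt{F(q_k)}\,\big(1-e^{-\ell_k\delta/2}\big)\le\sqrt{F(q_k)}-\sqrt{F(q_k-\delta)}\lesssim\sqrt h,$$
and so $\ell_k\delta\lesssim C_1^{-1/2}$.

*Step 2: the signal.* Let
$$M_k=-\mathrm{Cov}(1_{L_k}(Y),V)=\mathbf E\big[(F(q_k)-F(q_k-T))V\big].$$
The inner product $\langle M_k,u\rangle$ is the expectation of the nonnegative variable $T(F(q_k)-F(q_k-T))$. With constant probability $T\gtrsim\delta$, and then $F(q_k)-F(q_k-T)\gtrsim\delta f(q_k)$. Thus $\langle M_k,u\rangle\gtrsim\delta^2f(q_k)$.

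In the other direction, $f(q_k+s)\lesssim f(q_k)e^{\ell_k|s|}$ for all $s$. Since $T$ has exponential tails and $\ell_k\delta$ is small, $|M_k|\lesssim\delta f(q_k)$. The vector $N_t^*=\mathrm{Cov}(\psi_t(Y),V)=\sum_{p_k\ge t}M_k/r_k$ therefore satisfies
$$\langle N_t^*,u\rangle\gtrsim\delta\,|N_t^*|,\qquad|N_t^*|\asymp\delta J_t=(\delta/s_t)\sqrt{tJ_t}. \tag{8}$$

*Step 3: the cost of a step.* We claim that
$$h_i(s_t)\lesssim t. \tag{9}$$
Let $[y_0,y_1]$ be the interval between the two half-lines of level $t$. By Lemma 2.1(3), $|f'|/f\lesssim1/r_k$ on each band $I_k$ inside it. Between the two sides of the ladder, $|f'|/f$ is at most the larger of the two values of $\ell_2$. Hence $\int_{y_0}^{y_1}f'^2/f\lesssim J_t$.

In the integral $\int(\sqrt{f(y+s_t)}-\sqrt{f(y)})^2dy$, the range $y_0\le y\le y_1-s_t$ thus contributes $O(s_t^2J_t)=O(t)$. The range $y<y_0$ contributes at most $F(y_0)+F(y_0+s_t)$. This is $O(t)$, because $s_t\le r_k$ for the band of level $t$. The upper range is symmetric, and (9) follows.

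*Step 4: the error.* By (3), both $\sum_lp_l\psi_t(I_l)^2$ and $\mathbf E\psi_t(Y)^2$ are $O(J_t)$. In particular $\sup|\psi_t|\lesssim\sqrt{J_t/t}$. The difference $N_t-N_t^*$ has three parts.

- The errors $e_l$ contribute $O(\sqrt{\tau J_t/\theta})$. This follows from Theorem 2.6(b) and Cauchy–Schwarz, since $\tau\le p_l/\theta$ on the bands used.
- Using $X_{-i}$ in place of $V$ contributes $O(|g_i|\sqrt{J_t})=O(\sqrt{\tau J_t})$.
- The sum defining $N_t$ omits two half-lines, each of mass $O(\theta t+\tau)$, on which $\psi_t$ is constant.

For an omitted half-line $L$, put $\Psi(s)=\Pr[U+s\in L]$ and let $(V',T')$ be an independent copy of $(V,T)$. Then
$$\mathrm{Cov}(1_L(Y),V)=\tfrac12\mathbf E\big[(V-V')(\Psi(T)-\Psi(T'))\big].$$
By (1) and (4),
$$|\Psi(T)-\Psi(T')|\lesssim\sqrt h\,\big(1+|T-T'|/\delta\big)\big(\sqrt{\Psi(T)}+\sqrt{\Psi(T')}\big).$$
Cauchy–Schwarz in each direction gives $|\mathrm{Cov}(1_L(Y),V)|\lesssim\sqrt{h\Pr[Y\in L]}$. Using $h\le t$ and adding the three parts,
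$$|N_t-N_t^*|\le C\sqrt{tJ_t}\,\Big(\sqrt\theta+\sqrt{\tau/(\theta t)}\Big). \tag{10}$$

*Step 5: the constants.* Suppose that $\tau\le h$. Then (9) gives $h_i(s_{t_*})\lesssim C_1h$ and $h_i(s_{t_*})<1$. Lemma 2.2(2) yields $s_{t_*}\lesssim C_1\delta$. By (8), we can fix $c_0\le1$ so that $\tau\le h$ implies $|N^*_{t_*}|\ge2c_0\sqrt{t_*J_{t_*}}$.

Let $\gamma$ be a small absolute constant, and fix $\theta$ so that $C\sqrt\theta\le\gamma c_0$ in (10). Call a level $t\ge t_*$ *accurate* if also $C\sqrt{\tau/(\theta t)}\le\gamma c_0$. From now on, implicit constants may depend on these choices.

Suppose that the algorithm selects an accurate level. Then $|N_t-N_t^*|\le2\gamma|N_t|$. By (8), $\langle N_t,u\rangle\gtrsim\delta|N_t|$ and $s_t\lesssim\delta$. Projection does not increase the distance to $z^*$. So for a sufficiently small constant $c_1$,
$$\delta'\le\delta-\Omega(s_t). \tag{11}$$
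Finally, fix $c_2\le1$ so small that $\tau\le c_2h$ makes every level $t\ge t_*$ accurate.

*Case $\tau\le c_2h$.* Level $t_*$ passes the test, so the selected level $t$ is at least $t_*$. If $t<1/4$, level $2t$ failed the test, and (8) gives $\delta^2J_{2t}\lesssim t$. By Step 1, the two bands of level $t$ contribute only $O(t)$ to $\delta^2J_t$. Hence $s_t\gtrsim\delta$, also when $t=1/4$. Now (11) and Lemma 2.2(2) give $h_i(\delta')\le(1-c)h$.

*Case $\tau>c_2h$.* If no level is selected, or an accurate one is, then $\delta'\le\delta$. If an inaccurate level $t\ge t_*$ is selected, then $t\lesssim\tau$, and (9) gives $h_i(s_t)\lesssim\tau$. If a level $t<t_*$ is selected, then $s_t\le s_{t_*}$, so $h_i(s_t)\lesssim t_*\lesssim\tau$. In each case, subadditivity of $\sqrt{h_i}$ gives $h_i(\delta')\lesssim\tau$. ∎

*Proof of Theorem 3.1.* Initially $\sum_ih_i(\delta_i)\le2d=B$. If this sum is at most $B$ before a round, Theorem 2.6 and Lemma 3.2 bound it after the round by
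$$(1-c)B+C\sqrt{\xi(B+B^2)} .$$
This is at most $(1-c/2)B$ when $B>C_2\xi$, provided that $C_2$ is large and $\xi$ is small. Take $c_3=c/2$. The loop ends after $O(\log(d/\xi))$ rounds. ∎

## 4 Learning the distribution

We show that the recovered sources are now close to independent, and then learn their marginals.

**Lemma 4.1.** *Let $Y_i=U_i+T_i$, where $U_i$ is affine in $Z_i$ with slope $\asymp1$, and $T_i$ is linear in $Z_{-i}$ with standard deviation $O(\delta_i)$. Let $Q$ be the product of the marginals of $Y$. If $\sum_ih_i(\delta_i)\lesssim\xi$, then $H^2(Y,Q)\lesssim\xi$.*

*Proof.* Up to shifting and scaling its coordinates, $Y=(\mathrm{Id}+M)Z$, where $M$ has zero diagonal. Lemma 2.2(3) gives $|M|^2\lesssim\sum_i\delta_i^2\lesssim\xi$. Since $\mathrm{tr}\,M=0$, we have $|\log\det(\mathrm{Id}+M)|\lesssim\xi$. Computing differential entropies, with $\mathcal I$ denoting mutual information,
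$$H^2(Y,Q)\le\mathrm{KL}(Y\|Q)=\sum_i\mathcal I(T_i;Y_i)-\log\det(\mathrm{Id}+M).$$

Fix $i$ with $\delta=\delta_i>0$. Let $f_s$ be the density of $U+s$, and let $q$ be the density of $U$ plus independent Laplace noise of scale $\delta$. By unimodality and Lemma 2.1(1), every $y$ lies in an interval of length $\delta$ on which $f_0\gtrsim f_0(y)$. Hence $q\gtrsim e^{-|s|/\delta}f_s$.

The inequality $\mathrm{KL}(p\|q)\le(2+\log\sup p/q)\,H^2(p,q)$ [BM98], together with (4), gives
$$\mathrm{KL}(f_s\|q)\lesssim(1+|s|/\delta)^3h_i(\delta).$$
Therefore $\mathcal I(T;Y)\le\mathbf E\,\mathrm{KL}(f_T\|q)\lesssim h_i(\delta)$. ∎

**Lemma 4.2.** *Let $P'$ be a distribution on $[m]^d$, and suppose that $H^2(P',Q)\lesssim\xi$ for a product distribution $Q$. Given a $\xi$-corrupted sample from $P'$ of size $\mathrm{poly}(d,m,1/\xi)\log(2/\beta)$, one can compute in polynomial time a product distribution $\hat Q$ with $H^2(Q,\hat Q)\lesssim\xi$. With probability $1-\beta$ over the clean sample, this holds for every corruption.*

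*Proof.* The set $\{P'>2Q\}$ has $P'$-mass $O(\xi)$. Let $P^\circ$ be $P'$ conditioned on its complement, and count the clean points in that set as outliers. Then $P^\circ\le3Q$ and $H^2(P^\circ,Q)\lesssim\xi$. By Hoeffding's inequality, all empirical pairwise marginals of $P^\circ$ have inverse polynomial accuracy.

For $G_b=\sum_ib_i(Y_i)$, put $v_b=\sum_{i,j}Q_i(j)|b_i(j)|^2$. Independence under $Q$ and (1) give
$$\mathbf E_{P^\circ}|G_b-\mathbf E_QG_b|^2\le3v_b,\qquad|\mathbf E_{P^\circ}G_b-\mathbf E_QG_b|\lesssim\sqrt{\xi v_b}. \tag{12}$$
Run the reweighting procedure of Theorem 2.6 with $F_b^\mu=G_b-\mathbf E_\mu G_b$ and $\sigma^2=\xi$. The feasible families are now the vectors $b_i(j)$ with
$$|b_i(j)|\le1,\qquad\sum_{i,j}\mu_i(j)|b_i(j)|^2\le\xi .$$

Call $(i,j)$ *depleted* if $Q_i(j)>4\mu_i(j)$, and let $\alpha$ be the sum of $Q_i(j)$ over depleted pairs. Apply (12) to the number $N$ of depleted coordinates of a point. Under the invariant,
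$$\alpha/4\ge\int N\,d\nu\ge\alpha-O\big(\sqrt{\xi(\alpha+\alpha^2)}+\xi\big),$$
so $\alpha\lesssim\xi$. Hence $v_b\lesssim\xi$ for every feasible $b$. By (2) and (12), the bound (7) holds again, and the invariant is preserved.

At termination, (2) and (12) give $|\mathbf E_\mu G_b-\mathbf E_QG_b|\lesssim\xi$ for every feasible $b$. Let
$$t=\sum_{i,j}\frac{(\mu_i(j)-Q_i(j))^2}{\mu_i(j)+Q_i(j)} .$$
The family $b_i=(\mu_i-Q_i)/(\mu_i+Q_i)$ is feasible after scaling by $\min(1,\sqrt{\xi/t})$. Thus $\min(t,\sqrt{\xi t})\lesssim\xi$, so $t\lesssim\xi$. Output $\hat Q=\prod_i\mu_i$. It satisfies $H^2(Q,\hat Q)\le\sum_iH^2(Q_i,\mu_i)\le t$. ∎

*Proof of Theorem 1.1.* Run Algorithm 1. Round the affine map from the original input to $Y$, using $O(\log(dR/\xi))$ bits per entry. With enough bits, the standard deviation of each $T_i$ changes by at most $\xi/d$. By Theorem 3.1 and Lemma 2.2, the hypothesis of Lemma 4.1 still holds. So $H^2(Y,Q)\lesssim\xi$, where $Q$ is the product of the marginals of $Y$.

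Each marginal is log-concave, with mean $O(1)$ and variance $\asymp1$. Divide $[-C\log(d/\xi),C\log(d/\xi)]$ into cells of length $\xi/d$, and treat each remaining half-line as one cell. Spread the mass of each bounded cell uniformly over it, and that of each half-line over its first unit interval. By unimodality and Lemma 2.1(1), this changes each marginal by $O(\xi/d)$ in $L_1$. It therefore changes $Q$ by $O(\xi)$ in $H^2$.

Apply Lemma 4.2 to the cell indices of $Y$. The rounded map has only $\exp(O(d^2\log(dR/\xi)))$ possible values, so a union bound lets us reuse the sample. Convert $\hat Q$ into a product of histograms and apply the inverse affine map. The triangle inequality gives $H^2(P,\hat P)\lesssim\xi$. The failure probabilities sum to less than $0.1$. ∎

## 5 Discussion

We showed that ICA with unknown log-concave sources can be learned in polynomial time from adversarially corrupted samples, with dimension-independent error and optimal dependence on $\eta$ in Hellinger distance. The fourth-cumulant assumption is used only for initialization. Any other method that achieves the conclusion of Theorem 2.3 can replace it.

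In total variation our bound is $O(\sqrt\eta)$, whereas $O(\eta)$ is achievable for the cube [JKV23]. We do not know whether nearly linear error can be achieved efficiently for all log-concave sources. We have also not optimized the polynomial sample size.

## Appendix A. Initialization from unfiltered moments

We prove Theorem 2.3 by combining known techniques: repeated whitening [CDGW19], robust estimation of Hermite tensors [Kan21], random contraction [MSS16] and tensor power iteration [AGH+14]. We use one result as a black box.

**Theorem A.1** ([DKK+17, SCV18]). *Suppose that a finite set of vectors has empirical covariance at most $\sigma^2\mathrm{Id}$, and that $\eta$ is below a sufficiently small constant. Given $\sigma$, $\eta$ and any $\eta$-corruption of the set, one can estimate its mean to Euclidean error $O(\sigma\sqrt\eta)$ in polynomial time.*

*Symmetrization.* Pair the samples and form $\tilde X=(X-X')/\sqrt2=A\tilde Z$. This at most doubles $\eta$. The $\tilde Z_i$ are symmetric and log-concave, with variance $1$ and fourth cumulants $\kappa_i$ satisfying $\kappa/2\le|\kappa_i|\lesssim1$.

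Let $\mathrm{He}_r$ be the order-$r$ Hermite tensor. Its entries are products of univariate Hermite polynomials, and $\mathbf E\,\mathrm{He}_j(\tilde Z_i)=0$ for $j=1,2,3$. So for $r\in\{2,4\}$, two entries of $\mathrm{He}_r(\tilde Z)$ are uncorrelated unless they involve the same set of coordinates. Only $O(1)$ entries involve a given set, so both tensors have covariance of operator norm $O(1)$. Their means are $0$ and $\sum_i\kappa_ie_i^{\otimes4}$.

With polynomially many samples and probability $0.99$, the clean empirical covariances of these tensors and of $Z$ are $O(1)$, and the empirical means are within $\eta$ of the true ones. Every vector passed to Theorem A.1 below is an affine function of these quantities, so this one event suffices.

*Whitening.* Maintain a matrix $M$ such that $\Sigma=MAA^\top M^\top\preceq\mathrm{Id}$, starting from $M=\mathrm{Id}/R$. Theorem A.1, applied to $(M\tilde X)^{\otimes2}$, gives a symmetric $\hat\Sigma$ with $|\hat\Sigma-\Sigma|\le\gamma_0=O(\sqrt\eta)$.

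Replace $M$ by $(\hat\Sigma+\gamma_0\mathrm{Id})^{-1/2}M$. This preserves $\Sigma\preceq\mathrm{Id}$. If the least eigenvalue of $\Sigma$ was $x$, it becomes at least $x/(x+2\gamma_0)\ge\min(2x,1/2)$. After $O(\log R)$ rounds it is at least $1/2$.

One more round, using $\hat\Sigma^{-1/2}$, gives $|D|\lesssim\sqrt\eta$ for $D=\Sigma-\mathrm{Id}$. Hence $MA=(\mathrm{Id}+E)O$, where $|E|\lesssim\sqrt\eta$ and $O$ is orthogonal with columns $o_i$.

*The fourth cumulant.* The generating function of the Hermite tensors gives
$$\mathrm{He}_4(M\tilde X)=(MA)^{\otimes4}\mathrm{He}_4(\tilde Z)+6\,\mathrm{Sym}\big(D\otimes(MA)^{\otimes2}\mathrm{He}_2(\tilde Z)\big)+3\,\mathrm{Sym}(D\otimes D).$$
This tensor has covariance $O(1)$. Applying $E$ to one mode of $\sum_i\kappa_io_i^{\otimes4}$ gives a tensor of norm $O(|E|)$, so the mean of $\mathrm{He}_4(M\tilde X)$ is within $O(\sqrt\eta)$ of $\sum_i\kappa_io_i^{\otimes4}$. Theorem A.1 estimates it to the same accuracy.

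Symmetrize the estimate and view it as an operator on $d\times d$ matrices. Let $\Pi$ project onto the eigenvectors of its $d$ largest eigenvalues in absolute value. By the Davis–Kahan theorem,
$$\Pi(G)=\sum_i(o_i^\top Go_i)\,o_io_i^\top+\Delta(G),\qquad|\Delta|\le\gamma=O(\sqrt\eta/\kappa).$$

*Finding the directions.* Let $G$ have independent standard Gaussian entries. The numbers $o_j^\top Go_j$ are then independent standard Gaussians. Fix $i$ and put $L=C\sqrt{\log2d}$. With probability $(2d)^{-O(1)}$, the $i$th number lies in $[L,L+1]$, all others have absolute value at most $L/2$, and $|\Delta(G)|\lesssim\gamma L$. In that case the top eigenvector of $\Pi(G)$ is within $O(\gamma)$ of $\pm o_i$.

With probability $0.99$, polynomially many trials produce such a vector for every $i$. Keep the candidates $v$ with $\langle\Pi(vv^\top),vv^\top\rangle\ge0.999$. The vectors just described pass this test, and every vector that passes is within $0.05$ of some $\pm o_i$. Choose one representative $v_i$ from each of the $d$ clusters, up to sign. Permute the sources and change their signs so that $v_i$ is close to $o_i$.

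Repeatedly replace $v_i$ by the normalization of
$$\Pi(v_iv_i^\top)v_i=\sum_j\langle v_i,o_j\rangle^3o_j+\Delta(v_iv_i^\top)v_i .$$
An error $x=|v_i-o_i|\le0.05$ becomes at most
$$3\big(x^3+2\gamma x+|\Delta(o_io_i^\top)|\big)\le x/2+3|\Delta(o_io_i^\top)| .$$
The matrices $o_io_i^\top$ are orthonormal, so $\sum_i|\Delta(o_io_i^\top)|^2\le\gamma^2$. After $O(\log(d/\eta))$ iterations we therefore have $\sum_i|v_i-o_i|^2\lesssim\eta/\kappa^2$.

Let $W$ have rows $v_i$. Then $|WMA-\mathrm{Id}|^2\lesssim\eta/\kappa^2$. Finally, Theorem A.1 estimates the mean of $WMX$ to within $O(\sqrt\eta)$. Subtracting this estimate from $WMX$ gives the coordinates of Theorem 2.3. ∎
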